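# The Power and Limits of Relaxed Representatives in Hierarchical Agglomerative Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Laber and Batista introduced a class of inversion-free linkage methods that merge the two clusters with the closest representatives and keep one of the two representatives. Their method is an $O(\min\{k,\log n\})$-approximation for the maximum diameter and the $k$-center cost. We ask how well any rule for choosing the surviving representative can do.

We give a deterministic quadratic-time rule with ratio $O(\min\{\log^2 k,\log n\})$ for all $k\ge 2$ simultaneously, an exponential improvement in $k$. We also prove that every rule, even one with unlimited time and full knowledge of the input, has ratio $\Omega((\log k/\log\log k)^{3/2})$. On metrics within any fixed distortion $D>1$ of Euclidean space, the exponent $3/2$ is tight.

Both results come from a characterization: the best achievable ratio equals, up to a constant factor, the worst-case diameter of an optimal low-diameter ordering of a $k$-vertex graph, a quantity from distributed computing. Our main technical result is a superlogarithmic lower bound on this quantity.

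## 1 Introduction

Linkage methods build a hierarchy on $n$ points by repeatedly merging the two closest clusters. A standard way to evaluate such a method is to compare, for each $k$, the largest diameter in its $k$-clustering with the smallest value possible. Single, complete, average and minimax linkage can all lose a factor $\Omega(k)$ in this comparison [1, 7, 14, 15].

Laber and Batista [15] proposed the class $\mathcal{CRR}$ of *closest relaxed representatives* methods. Every cluster is represented by one of its points, and the distance between two clusters is the distance between their representatives. A merged cluster inherits one of the two representatives. The resulting dendrograms have no inversions, and each height is the distance between two displayed data points.

Apart from ties, a member of $\mathcal{CRR}$ is determined by its *survivor rule*, which makes one binary choice per merge. The rule `CRM*` of [15] has ratio $O(\min\{k,\log n\})$, and that analysis is tight for `CRM*`. This leaves open what the class itself can achieve. Does merging closest representatives force a loss linear in $k$? Or can a good survivor rule match the constant ratios of non-linkage algorithms [5, 7]? We show that the answer to both questions is no.

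### 1.1 Contributions

Let $\lambda(k)$ be the least $\ell\ge1$ such that the vertices of every graph with at most $k$ vertices can be ordered so that the endpoints of each increasing path are within distance $\ell$. Such *low-diameter orderings* were introduced in [11].

- **Algorithm.** A member of $\mathcal{CRR}$, which we call `CRO`, runs in $O(n^2)$ time and has ratio $O(\min\{\log^2k,\log n\})$ for every $k\ge2$. On Euclidean inputs of any dimension, $\log^2 k$ improves to $\log^{3/2}k$ (Corollary 3.3).
- **Characterization.** The best ratio achievable in $\mathcal{CRR}$ is $\Theta(\lambda(k))$, and a single rule attains it for all $k$ (Corollary 4.4).
- **Lower bound.** We prove that $\lambda(k)=\Omega((\log k/\log\log k)^{3/2})$. Thus no survivor rule is even an $O(\log k)$-approximation, and some graphs have no ordering of logarithmic diameter. On nearly Euclidean metrics, the best ratio is $(\log k)^{3/2+o(1)}$ (Theorem 4.3 and Corollary 4.4).
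- **Locality.** Every deterministic rule that inspects only the two clusters being merged has ratio $\Omega(k)$ and $\Omega(\log n)$. So `CRM*` is optimal among such rules (Proposition 4.1).

Table 1: Ratio for the maximum diameter as a function of $k$. The first three rows are taken from [15].

| Method | Lower bound | Upper bound |
|---|---|---|
| `single`, `minimax`, `CRM*` | $\Omega(k)$ | $O(k)$ |
| `complete` | $\Omega(k)$ | $O(k^{1.30})$ |
| `average` | $\Omega(k)$ | $O(k^{2.59})$ |
| Best rule in $\mathcal{CRR}$ (this paper) | $(\log k)^{3/2-o(1)}$ | $O(\log^2k)$ |
| Same, nearly Euclidean inputs (this paper) | $(\log k)^{3/2-o(1)}$ | $O(\log^{3/2}k)$ |

**Limitations.** For general metrics we do not determine the growth of $\lambda$: its exponent lies between $3/2$ and $2$. Our hard instances can be made arbitrarily close to Euclidean, but we do not prove the lower bound for exactly Euclidean inputs. We have not optimized constants, and we report no experiments.

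### 1.2 Related Work

**Bounds for linkage methods.** The closest work is [15], whose framework we adopt. Diameter bounds for the classical methods appear in [1, 6, 7, 14]. None of them is sublinear in $k$ for general metrics.

**Non-linkage methods.** The algorithms of [5, 7] are $8$-approximations for all $k$, but they need not merge closest representatives. Our lower bound shows that this freedom is necessary for a constant ratio. We borrow their use of geometrically growing scales, and the farthest-first traversal of [12].

**Low-diameter orderings.** Ghaffari, Kuhn and Maus [11] proved $\lambda(k)=O(\log^2k)$, a bound that follows from the network decompositions of Linial and Saks [16]. Graphs of large girth and chromatic number give $\lambda(k)=\Omega(\log k/\log\log k)$ through the Gallai–Roy theorem. We know of no earlier superlogarithmic bound.

**Geometric tools.** Our Euclidean orderings use a pigeonhole argument on grids, in the spirit of the shifting lemma of [4]. The lower bound uses a standard property of minimum enclosing balls (see [2]). Its last step, which compares a Jacobian bound with a topological covering argument, follows the pattern of Besicovitch's volume inequality [3].

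## 2 Preliminaries

The input is a metric space $(\mathcal X,\mathtt{dist})$ with $n\ge2$ points. Logarithms are in base 2. Running times count distance queries and operations on real numbers.

We write $\mathtt{OPT}_{DM}(k)$ for the least maximum diameter of a $k$-clustering. For a cluster $C$, $\mathtt{cost}(C)$ is the largest distance from a point of $C$ to its representative. Since $\mathtt{diam}(C)/2\le \mathtt{cost}(C)\le\mathtt{diam}(C)$ for any representative in $C$, all our bounds carry over to the $k$-center cost within a factor of 2.

**The class $\mathcal{CRR}$.** An *execution* starts from singleton clusters, each represented by its only point. Each iteration takes a closest pair of representatives, merges their clusters, and keeps one of the two as the new representative. Their distance is the *height* of the merge.

**Proposition 2.1** ([15]). *In every execution the heights are nondecreasing, and the first $n-k$ of them are at most $\mathtt{OPT}_{DM}(k)$.*

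Indeed, the set of representatives only shrinks, and among any $k+1$ points two lie in the same optimal cluster.

**Farthest-first traversal.** Start from any point and repeatedly add a point farthest from those already chosen [12]. Let $Q_m$ consist of the first $m$ points, and let $r_m=\max_x\mathtt{dist}(x,Q_m)$. The traversal takes $O(n^2)$ time, and $r_n=0$. For $m<n$, the points of $Q_{m+1}$ are pairwise at least $r_m$ apart, so
$$r_m\le \mathtt{OPT}_{DM}(m).\tag{1}$$

**Orders and their spread.** Let $\prec$ be a linear order on a finite metric space $Q$, and let $h>0$. An *$h$-ascending path* is a sequence $q_0\prec\dots\prec q_s$, with $s\ge 0$, whose consecutive points are at distance at most $h$. The *$h$-spread* of $\prec$ is the maximum of $\mathtt{dist}(q_0,q_s)/h$ over these paths. We let $\mathtt{spread}(Q)$ be the least $1$-spread of an order on $Q$.

By considering the graph that joins points at distance at most $h$, we see that $Q$ has an order with $h$-spread at most $\lambda(|Q|)$. Conversely, for $k\ge2$, the shortest-path metric of some connected graph with at most $k$ vertices has spread $\lambda(k)$. Adding points to a space cannot decrease its spread.

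**Proposition 2.2.** *Suppose each $q\in Q$ is assigned a finite set $S(q)$, and that one of $S(p),S(q)$ contains the other whenever $\mathtt{dist}(p,q)\le h$. Sort $Q$ by $|S(q)|$. Then $S(q_0)\subseteq S(q_s)$ for every $h$-ascending path.*

This holds because consecutive sets on the path are nested and their sizes do not decrease.

**Nearly Euclidean metrics.** A metric is *$D$-Euclidean* if some map $f$ into a Euclidean space satisfies $\mathtt{dist}(x,y)/D\le\|f(x)-f(y)\|\le\mathtt{dist}(x,y)$ for all $x,y$.

**Theorem 2.3** ([13, 8]). *Every set of $m$ points in Euclidean space has a map $f$ into $\mathbb R^d$, with $d=O(\log 2m)$, such that $\|x-y\|/2\le\|f(x)-f(y)\|\le\|x-y\|$. Such a map can be found in deterministic polynomial time.*

## 3 The `CRO` algorithm

`CRO` (Closest Representatives with Orders) rounds each representative to a nearby point of some $Q_m$, and keeps the representative whose rounded point comes later in an order of small spread. The successive representatives of a point then follow an ascending path. They stay close to where they started, however many merges take place.

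The algorithm is given a nondecreasing function $L\ge1$ and a routine $\mathtt{Order}(Q,h)$. For every $Q\subseteq\mathcal X$ and $h>0$, the routine returns an order on $Q$ with $h$-spread at most $L(|Q|)$. Since $k$ is not known, $m$ must adapt to the current height. To this end, define
$$\Lambda(m)=\min\{L(m),\log n\},\qquad \Phi(t)=\min_{1\le m\le n}\Lambda(m)\max\{r_m,t\}.$$
Let $\pi_m(x)$ be the point of $Q_m$ nearest to $x$, with ties broken by index.

**Algorithm 1** (`CRO`). Compute the farthest-first traversal and set $B\leftarrow0$. Then repeat the following steps $n-1$ times.

1. Find a closest pair of representatives $c,c'$, and let $t=\mathtt{dist}(c,c')$.
2. If $\Phi(t)>B$, start a new *stage*:
   - set the *budget* $B\leftarrow2\Phi(t)$;
   - let $m$ be the least index with $\Lambda(m)r_m\le B$, and set $h\leftarrow B/\Lambda(m)$;
   - if $L(m)<\log n$, let $\prec$ be the output of $\mathtt{Order}(Q_m,3h)$.
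3. Merge the two clusters. If $L(m)<\log n$, keep whichever of $c,c'$ has the later image under $\pi_m$. Otherwise keep the representative of the larger cluster. Break ties arbitrarily.

Since `CRO` belongs to $\mathcal{CRR}$, it produces no inversions.

**Approximation Bounds.** The proofs for this section are in Appendix A.

**Theorem 3.1.** *For every $k$, each cluster $C$ of the $k$-clustering built by `CRO` satisfies*
$$\mathtt{cost}(C)\le20\min\{L(k),\log n\}\cdot\mathtt{OPT}_{DM}(k).$$

The proof shows that, during a stage with budget $B$, the representative of any point moves by at most $5B$. The budgets grow geometrically, and the last one is at most $2\Lambda(k)\mathtt{OPT}_{DM}(k)$.

The next lemma supplies the orders. Item (i) is the bound of [11, 16], which we include with an explicit constant.

**Lemma 3.2.** *Let $Q$ be a metric space with $m$ points and let $h>0$. Then $Q$ has an order whose $h$-spread is at most*

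*(i) $2\log^2(2m)$;*

*(ii) $4(d+1)\sqrt d$, if $Q\subset\mathbb R^d$;*

*(iii) $O(D\log^{3/2}(2m))$, if $Q$ is $D$-Euclidean.*

*The orders in (i), in (ii), and in (iii) with $D=1$ can be computed in deterministic polynomial time.*

**Time complexity.** With the bounds (i) or (iii), the routine $\mathtt{Order}$ is called only on $n^{o(1)}$ points. The running time is therefore dominated by the traversal and by $O(n)$ work per merge.

**Corollary 3.3.** *`CRO` can be implemented in $O(n^2)$ time so that, for every $k\ge2$, its $k$-clustering has maximum diameter $O(\min\{\log^2k,\log n\})\cdot\mathtt{OPT}_{DM}(k)$. On Euclidean inputs, the same holds with $\log^{3/2}k$ in place of $\log^2k$.*

## 4 Lower Bounds

### 4.1 Local rules

Call a survivor rule *local* if its choice is a deterministic function of the two clusters being merged. It may use their points, dendrograms and representatives, and all distances inside their union. `CRM*`, with a fixed convention for ties, is local. The following extension of [15, Theorem D.4] explains why `CRO` consults the whole input.

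**Proposition 4.1.** *For every local rule and every $k\ge2$, there is an instance with at most $2^{k/2}+k$ points on which the $k$-clustering has maximum diameter at least $\frac{\lfloor k/2\rfloor}{\sqrt3}\mathtt{OPT}_{DM}(k)>0$.*

### 4.2 Arbitrary rules

A rule that sees the whole input can anticipate later merges, and it can treat identical-looking clusters differently. Even so, it cannot do better than following an order.

**Theorem 4.2.** *Let $Q$ be a metric space with $k\ge2$ points and let $H\ge2$. There is an instance with at most $2^{k^2}$ points and $\mathtt{OPT}_{DM}(k)\le\sqrt{H+1}$ on which every execution builds a $k$-clustering of maximum diameter at least $\mathtt{spread}(Q)$. If $Q$ is Euclidean, the instance is $\sqrt{(H+1)/(H-1)}$-Euclidean.*

The instance encodes a decision tree that questions the execution *backwards in time*. Each question reveals the final cluster of one more point. At a leaf, the answers form a nested family as in Proposition 2.2, and hence give an order on $Q$. Proposition 4.1 and Theorem 4.2 are proved in Appendix B.

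It remains to find spaces of large spread. We show that Lemma 3.2(ii) is optimal up to a constant factor.

**Theorem 4.3.** *For every $d\ge1$ there is a set $Q\subset\mathbb R^d$ with $|Q|\le(49d^{3/2})^d$ and $\mathtt{spread}(Q)\ge d^{3/2}/50000$.*

We outline the proof, which is in Appendix C. Given an order of spread $R$, assign to each point the center of the smallest ball containing all points that can ascend to it. The centers assigned to neighboring points can be far apart only if the radii differ substantially. We interpolate the centers by a randomized binary search on the squared radius. This yields a Lipschitz map $F$ that moves every point by at most $R+1/2$, so $F$ cannot shrink the volume of a large ball by much. However, the early steps of the search contribute matrices of low rank to the derivative of $F$, and the late steps contribute matrices of small norm. As a result, the Jacobian determinant of $F$ is at most $(O(R/d^{3/2}))^d$.

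**Corollary 4.4.**

*(i) For every $k\ge2$, every member of $\mathcal{CRR}$ has worst-case ratio at least $\lambda(k)/\sqrt3$. Some member has ratio at most $40\lambda(k)$ for all $k$.*

*(ii) $\lambda(k)=\Omega((\log k/\log\log k)^{3/2})$.*

*(iii) For every fixed $D>1$, the best ratio in $\mathcal{CRR}$ on $D$-Euclidean inputs is $\Omega((\log k/\log\log k)^{3/2})$ and $O(\log^{3/2}k)$.*

*(iv) On inputs with at most $n$ points, every member of $\mathcal{CRR}$ has ratio $\Omega((\log\log n/\log\log\log n)^{3/2})$ for some $k$.*

*Proof.* For (i), pad a space of spread $\lambda(k)$ to exactly $k$ points and apply Theorem 4.2 with $H=2$. The upper bound is Theorem 3.1 with $L=\lambda$.

For (ii), apply Theorem 4.3 with the largest $d$ such that $(49d^{3/2})^d\le k$. This $d$ is $\Theta(\log k/\log\log k)$.

For (iii), pad that set to $k$ points of $\mathbb R^d$ and apply Theorem 4.2 with a constant $H\ge 2$ such that $(H+1)/(H-1)\le D^2$. The upper bound follows from Theorem 3.1 and Lemma 3.2(iii).

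For (iv), use the instance from (iii) with $D=2$ and $k=\lfloor\sqrt{\log n}\rfloor$. □

The lower bounds in Corollary 4.4 hold for every execution. They therefore cover randomized rules and all ways of breaking ties.

**Conclusions.** A loss linear in $k$ is unavoidable for local survivor rules. With global information the loss becomes polylogarithmic at the same asymptotic running time, but it cannot be made logarithmic. The exact exponent for general metrics remains open. So does the best dependence on $n$, which lies between $(\log\log n)^{3/2-o(1)}$ and $O(\log n)$.

## A Proofs of Section 3

### A.1 Proof of Theorem 3.1

We may assume $k<n$. The first merge starts a stage, because $\Phi(t)>0$ for $t>0$.

Consider a stage with parameters $B,m,h$. By construction, $r_m\le h\le B$. A merge of height $t$ in this stage satisfies $\Phi(t)\le B$, so some $m'$ has both $\Lambda(m')r_{m'}\le B$ and $\Lambda(m')t\le B$. The minimality of $m$ gives $m\le m'$, and therefore $t\le B/\Lambda(m')\le h$.

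Fix a point $x$. Let $x_0,\dots,x_s$ be the successive distinct representatives of its cluster during the stage, or during an initial part of it. Consecutive ones are at distance at most $h$. We claim that $\mathtt{dist}(x_0,x_s)\le5B$.

*Case 1: $L(m)\ge\log n$.* The cluster of $x$ at least doubles whenever its representative changes. Hence $s\le\log n$, and $\mathtt{dist}(x_0,x_s)\le h\log n=B$.

*Case 2: $L(m)<\log n$.* The points $\pi_m(x_i)$ are nondecreasing in $\prec$, and consecutive ones are within distance $h+2r_m\le3h$. After removing repetitions, they form a $3h$-ascending path. Thus
$$\mathtt{dist}(x_0,x_s)\le 3hL(m)+2r_m\le5B.$$

Now consider the first $n-k$ merges, and let $B^*$ be the last budget they use. Each budget is more than twice the previous one, so the budgets sum to at most $2B^*$. Hence $x$ is within distance $10B^*$ of its representative in the $k$-clustering.

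Finally, $B^*=2\Phi(t)$ for the height $t$ of one of these merges. By Proposition 2.1 and (1),
$$B^*\le2\Lambda(k)\max\{r_k,t\}\le2\Lambda(k)\,\mathtt{OPT}_{DM}(k).\qquad\square$$

### A.2 Proof of Lemma 3.2

**(i)** We color $Q$ in rounds, using one color per round. At the start of a round, let $W$ be the set of uncolored points. While $W\neq\emptyset$, pick $v\in W$ and let $W_j$ be the set of points of $W$ within distance $jh$ of $v$. Take the least $j\ge0$ with $|W_{j+1}|<2|W_j|$. Color $W_j$, call it a *block*, and delete $W_{j+1}$ from $W$.

We have $|W_j|\ge2^j$, so blocks have diameter at most $2h\log m$. Distinct blocks of the same color are more than $h$ apart. Each round colors more than half of the uncolored points, so at most $\log(2m)$ colors are used.

Sort $Q$ by color. An $h$-ascending path visits at most one block of each color. Its endpoints are therefore within distance $\log(2m)(2\log m+1)h\le2h\log^2(2m)$.

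**(ii)** Rescale so that $h=1$, and let $P=2d+2$. Define
$$S_\theta(x)=\{z\in P\mathbb Z^d:\|x-z\|_\infty\le\theta\}.$$
For each coordinate $x_i$, the distances from $x_i$ to the multiples of $P$ take at most one value in $(P/2,P]$. Hence one of the $d+1$ intervals $(\theta-1,\theta]$, with $\theta\in\{d+2,\dots,2d+2\}$, contains none of these values. Let $\theta(x)$ be such a $\theta$. Then
$$S(x):=S_{\theta(x)}(x)=S_{\theta(x)-1}(x),$$
and this set is nonempty because $\theta(x)\ge P/2$.

If $\|x-y\|\le1$ and $\theta(x)\le\theta(y)$, then
$$S(x)=S_{\theta(x)-1}(x)\subseteq S_{\theta(x)}(y)\subseteq S(y).$$
In the order given by Proposition 2.2, the endpoints of an ascending path are thus within $\ell_\infty$-distance $P$ of a common point. Their Euclidean distance is at most $2P\sqrt d$. The number $|S(x)|$ is a product of one count per coordinate, so the order can be computed in polynomial time.

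**(iii)** Compose the $D$-Euclidean embedding with the map of Theorem 2.3, and order the images by (ii). The composed map does not increase distances, and it contracts them by a factor of at most $2D$. The resulting $h$-spread is at most $8D(d+1)\sqrt d$, with $d=O(\log2m)$. When $D=1$, coordinates for $Q$ are obtained from its distances by factoring the Gram matrix. □

### A.3 Proof of Corollary 3.3

Use $L(m)=2\log^2(2m)$ in general metrics. For Euclidean inputs, use $L(m)=c\log^{3/2}(2m)$ with a sufficiently large constant $c\ge1$. The ratios follow from Theorem 3.1 and Lemma 3.2.

As in [9], keep a quadtree over the distance matrix in which each node stores the smallest distance between two distinct current representatives in its block. The tree is built in $O(n^2)$ time. Removing a representative affects one row and one column, and hence $O(n+n/2+\cdots)=O(n)$ nodes.

Evaluating $\Phi$, finding $m$, and computing $\pi_m(c)$ and $\pi_m(c')$ take $O(n)$ time. The routine $\mathtt{Order}$ is called only when $L(m)<\log n$, which implies $m<2^{(\log n)^{2/3}}$. Each call therefore takes $m^{O(1)}=O(n)$ time, and so does each of the $n-1$ iterations. □

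## B Proofs of Proposition 4.1 and Theorem 4.2

### B.1 A family of instances

Let $\mathcal X$ be a finite set in which each element has a *position* in a metric space $Q$. Write $\delta(x,y)$ for the distance between the positions of $x$ and $y$. Given $H\ge2$ and any symmetric function $\tau$ with values in $[0,1]$, define for $x\ne y$
$$\mathtt{dist}(x,y)^2=H+\tau(x,y)+\max\{\delta(x,y)^2-1,\,0\}.\tag{2}$$

**Lemma B.1.** *Equation (2) defines a metric with $\mathtt{dist}\ge\delta$. If $|\mathcal X|\ge k$ and at most $k$ positions are used, then $\mathtt{OPT}_{DM}(k)\le\sqrt{H+1}$. If $Q$ is Euclidean, the metric is $\sqrt{(H+1)/(H-1)}$-Euclidean.*

*Proof.* For distinct points,
$$H-1+\delta^2\le\mathtt{dist}^2\le H+1+\delta^2.\tag{3}$$
In particular, $\mathtt{dist}\ge\delta$. For distinct $x,y,z$, the triangle inequality in the plane and the bound $4(H-1)\ge H+1$ give
$$\mathtt{dist}(x,y)+\mathtt{dist}(y,z)\ge\sqrt{4(H-1)+(\delta(x,y)+\delta(y,z))^2}\ge\mathtt{dist}(x,z).$$
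Grouping the points by position proves the bound on $\mathtt{OPT}_{DM}(k)$.

If $Q$ is Euclidean, append to the position of each point $x$ the vector $\sqrt{H/2}\,e_x$, where the $e_x$ are orthonormal. The squared distances become $H+\delta^2$. By (3), the ratio $\mathtt{dist}^2/(H+\delta^2)$ lies between $(H-1)/H$ and $(H+1)/H$, and rescaling gives the claim. □

### B.2 Proof of Proposition 4.1

Use (2) with $H=2$ and integer positions. The *width* of a set is the difference between its largest and smallest positions. A *$j$-gadget* is an instance with the following properties:

- it has at most $2^j$ points;
- its width is between $j$ and $\max\{2j-1,0\}$;
- the rule merges it into one cluster at heights at most $\sqrt{3-2^{-j}}$, and the dendrogram and representatives do not depend on the order of tied merges.

A single point is a $0$-gadget. To build a $(j+1)$-gadget, take two $j$-gadgets on disjoint sets of points. If one of them has width at least $j+1$, it is already a $(j+1)$-gadget.

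Otherwise both have width $j$. Translating the positions of a gadget leaves its distances unchanged. Translate the second gadget so that the positions of the two final representatives differ by one. There are two ways to do this, and in at least one of them the gadgets span different intervals. For that choice, their union has width between $j+1$ and $2j+1$.

Set $\tau=1-2^{-j-1}$ for the two final representatives, and $\tau=1$ for all other pairs across the gadgets. All distances across the gadgets exceed $\sqrt{3-2^{-j}}$. By locality, each gadget first evolves as it does alone. The two representatives then merge at height $\sqrt{3-2^{-j-1}}$, so the union is a $(j+1)$-gadget.

Now take a $\lfloor k/2\rfloor$-gadget, which occupies at most $k$ positions. Add $k-1$ points at an occupied position, with $\tau=1$ on all new pairs. The $k$-clustering consists of the gadget and $k-1$ singletons, and Lemma B.1 completes the proof. □

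### B.3 Proof of Theorem 4.2

Call two distinct points of $Q$ *adjacent* if their distance is at most 1.

**The decision tree.** We build a binary tree together with a collection of *gates*. Each gate has either one position or two adjacent positions. For each $q\in Q$ there is a *terminal* gate $e_q$, whose only position is $q$.

Every node of the tree carries a set $S(q)\subseteq Q$ for each $q\in Q$. For each $a\in S(q)$, it also carries a gate $g(q,a)$ that has $q$ among its positions. At the root, $S(q)=\{q\}$ and $g(q,q)=e_q$.

A node is a leaf if $S(u)$ and $S(v)$ are nested for all adjacent $u,v$. Otherwise, choose adjacent $u,v$ and elements $a\in S(u)\setminus S(v)$ and $b\in S(v)\setminus S(u)$. Create a new gate $e$ with positions $u$ and $v$, and set
$$\mathrm{next}_u(e)=g(u,a),\qquad \mathrm{next}_v(e)=g(v,b).$$
The two children of the node inherit its data, with one addition each:

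- the first child adds $a$ to $S(v)$ and sets $g(v,a)=e$;
- the second child adds $b$ to $S(u)$ and sets $g(u,b)=e$.

The sum $\sum_q|S(q)|$ grows by one at each level, so the tree has depth at most $k^2-k$.

Assign distinct times $t(e)\in(0,1)$ to the gates, so that gates created at deeper nodes come earlier and terminal gates come last. The gate $\mathrm{next}_q(e)$ is either terminal or was created at a proper ancestor of the node that created $e$. It therefore comes later than $e$.

**The instance.** For every gate $e$ and every position $q$ of $e$, create a point $(e,q)$ with position $q$. There are at most $k+2\cdot2^{k^2-k}\le2^{k^2}$ points. The *route* of $(e,q)$ is the sequence of gates
$$e,\ \mathrm{next}_q(e),\ \mathrm{next}_q(\mathrm{next}_q(e)),\ \dots,\ e_q.$$
All these gates have $q$ among their positions, and their times increase.

Let $\tau(x,y)$ be the earliest time of a gate that lies on the routes of both $x$ and $y$, or $1$ if there is no such gate. Define distances by (2). In view of Lemma B.1, it remains only to find a cluster of large diameter.

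**The behavior of an execution.** Fix any execution. Let $V(e)$ be the set of points whose routes contain $e$, and let $h(e)=\sqrt{H+t(e)}$. Any two points of $V(e)$ have $\delta\le1$, so they are within distance $h(e)$. Conversely, every pair at distance less than $\sqrt{H+1}$ is at distance $h(e)$ for a unique gate $e$, and both its points lie in $V(e)$.

By Proposition 2.1, the execution thus processes the gates in order of time. When it processes $e$, it merges all current representatives in $V(e)$ into one cluster and does nothing else. Each point $(e,q)$ is still a representative when this begins, since $e$ is the first gate on its route. Hence exactly one representative $r(e)\in V(e)$ remains afterwards, and its cluster contains all the points $(e,q)$.

The sets $V(e_q)$ partition the instance by position. After the terminal gates are processed, the representatives are precisely the $k$ points $r(e_q)$, so we have reached the $k$-clustering. Write $\mathrm{dest}(e)=a$ if $r(e)$ lies in the cluster of $r(e_a)$ in this clustering.

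Suppose $e$ is not terminal, and let $q$ be the position of $r(e)$. Then $q$ is a position of $e$, and the gate following $e$ on the route of $r(e)$ is $\mathrm{next}_q(e)$. The point $r(e)$ remains a representative until that gate is processed, so
$$\mathrm{dest}(e)=\mathrm{dest}(\mathrm{next}_q(e)).\tag{4}$$

**Extracting an order.** We walk down the tree and maintain the invariant
$$\mathrm{dest}(g(q,a))=a\quad\text{for all }q\in Q\text{ and }a\in S(q).$$
It holds at the root. At an internal node with data $u,v,a,b,e$, the invariant and (4) give $\mathrm{dest}(e)\in\{a,b\}$. We move to the first child if $\mathrm{dest}(e)=a$, and to the second otherwise. This preserves the invariant.

At the leaf we reach, apply Proposition 2.2 to the sets $S(q)$. Like every order on $Q$, the resulting order has a $1$-ascending path whose endpoints $q_0,q_s$ are at distance at least $\mathtt{spread}(Q)$. We have $q_0\in S(q_0)\subseteq S(q_s)$, so the gate $e=g(q_s,q_0)$ is defined and $\mathrm{dest}(e)=q_0$.

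The points $(e,q_s)$ and $r(e_{q_0})$ therefore lie in the same cluster of the $k$-clustering. Their positions are $q_s$ and $q_0$, so their distance is at least $\mathtt{spread}(Q)$. □

## C Proof of Theorem 4.3

Let $K\subset\mathbb R^d$ be the closed ball of radius $3d^{3/2}$ centered at the origin. Let $Q$ be a maximal subset of $K$ whose points are pairwise at least $1/8$ apart. Every point of $K$ is within distance $1/8$ of $Q$. Comparing volumes gives $|Q|\le(1+48d^{3/2})^d\le(49d^{3/2})^d$.

Fix an order on $Q$, and let $R>0$ be an upper bound on its $1$-spread. We must show that $R\ge d^{3/2}/50000$, so we may assume $R\le d^{3/2}$.

### C.1 Centers and radii

For $q\in Q$, let $S(q)$ be the set of starting points of $1$-ascending paths that end at $q$. It contains $q$ and lies within distance $R$ of $q$. Let $c(q)$ be the center, and $\rho(q)$ the *squared* radius, of the smallest ball containing $S(q)$. Then $\rho(q)\in[0,R^2]$ and $\|c(q)-q\|\le R$.

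**Lemma C.1.** *If $p,q\in Q$ and $\|p-q\|\le1$, then $\|c(p)-c(q)\|^2\le|\rho(p)-\rho(q)|$.*

*Proof.* Assume $p\prec q$, so that $S(p)\subseteq S(q)$. The center of a minimum enclosing ball is a convex combination of the points of the set that lie on its boundary. Write $c(p)=\sum_i\alpha_is_i$ in this way, with $s_i\in S(p)$. Then
$$\rho(q)\ge\sum_i\alpha_i\|s_i-c(q)\|^2=\rho(p)+\|c(p)-c(q)\|^2.\qquad\square$$

### C.2 A Lipschitz interpolation of the centers

Bisect $[0,R^2]$ repeatedly. This gives a binary tree in which a node $I$ at level $\ell$ is an interval of length $R^22^{-\ell}$, partitioned by its children $I'$ and $I''$. Let $Q_I=\{q\in Q:\rho(q)\in I\}$. Since $Q$ is finite, we can stop at a level $N$ at which $\rho$ is constant on each $Q_I$.

For $\ell\ge0$, set
$$w_\ell=\frac1{52}\min\Big\{\frac{2^\ell}{d},\frac d{2^\ell}\Big\}^{1/4},\qquad a_0=\frac18,\qquad a_{\ell+1}=a_\ell+w_\ell.$$
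Since $\sum_{i\ge0}2^{-i/4}<6.5$, we have $\sum_\ell w_\ell<1/4$. Thus $a_\ell<3/8$ for every $\ell$.

For an internal node $I$ at level $\ell$ and for $x\in K$, define
$$p_I(x)=\max\Big\{0,\ \min\Big\{1,\ \frac{a_{\ell+1}-\mathtt{dist}(x,Q_{I'})}{w_\ell}\Big\}\Big\},$$
with $p_I=0$ if $Q_{I'}$ is empty. This function is $(1/w_\ell)$-Lipschitz.

Consider a random walk from the root that moves from $I$ to $I'$ with probability $p_I(x)$, and to $I''$ otherwise. Let $\mu_I(x)$ be the probability that it visits $I$. Each $\mu_I$ is Lipschitz, and the $\mu_I(x)$ sum to 1 on each level.

**Lemma C.2.** *If $I$ is at level $\ell$ and $\mu_I(x)>0$, then $\mathtt{dist}(x,Q_I)\le a_\ell$.*

*Proof.* The claim holds at the root. Suppose it holds for $I$ and that $\mu_I(x)>0$. If $p_I(x)>0$, then $\mathtt{dist}(x,Q_{I'})<a_{\ell+1}$. If $p_I(x)<1$, then $\mathtt{dist}(x,Q_{I'})>a_\ell$, so a point of $Q_I$ within distance $a_\ell$ of $x$ must belong to $Q_{I''}$. □

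For a leaf $J$ with $\mathtt{dist}(x,Q_J)<1/2$, let $c_J(x)=c(q)$ for any $q\in Q_J$ with $\|q-x\|<1/2$. Any two such points are within distance 1 and have the same value of $\rho$, so by Lemma C.1 the choice does not matter. For all other leaves, let $c_J(x)=0$. Define
$$F(x)=\sum_{J\text{ leaf}}\mu_J(x)\,c_J(x).$$
By Lemma C.2, $F(x)$ is a convex combination of centers $c(q)$ with $\|q-x\|<3/8$. Hence
$$\|F(x)-x\|\le R+1/2.\tag{5}$$

Suppose $x,y\in K$ satisfy $\|y-x\|<1/8$, and $\mu_J(y)>0$. Some $q\in Q_J$ is at distance less than $3/8$ from $y$, and so less than $1/2$ from $x$. It follows that $c_J(y)=c_J(x)$. Therefore
$$F(y)=\sum_J\mu_J(y)\,c_J(x)\qquad\text{whenever }\|y-x\|<1/8.\tag{6}$$
So $F$ is locally Lipschitz, and hence Lipschitz on the compact convex set $K$.

### C.3 The Jacobian

We write $\sigma_1(A)\ge\dots\ge\sigma_d(A)$ for the singular values of a $d\times d$ matrix $A$, and $\|A\|_*$ for their sum. We use three standard facts:

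- $\|\cdot\|_*$ is a norm, and $\|uv^{\mathsf T}\|_*=\|u\|\,\|v\|$;
- $\sigma_i(A)\le\|A\|_*/i$;
- if $E$ has rank at most $r$, then $\sigma_{i+r}(A+E)\le\sigma_i(A)$.

**Lemma C.3.** *For almost every $x\in K$, we have $|\det DF(x)|\le(25000\,R/d^{3/2})^d$.*

*Proof.* By Rademacher's theorem, it suffices to consider an interior point $x$ at which all the $p_I$ are differentiable. Let $F_I$ be the expected value of $c_J(x)$, where $J$ is the leaf reached by the walk when it starts at $I$.

The right side of (6) is a polynomial in the numbers $p_I(y)$ and is affine in each of them. At $y=x$, its partial derivative with respect to $p_I$ is $\mu_I(x)(F_{I'}-F_{I''})$. The chain rule gives
$$DF(x)=\sum_{\ell=0}^{N-1}A_\ell,\qquad A_\ell=\sum_{I\text{ at level }\ell}\mu_I(x)\,(F_{I'}-F_{I''})\,\nabla p_I(x)^{\mathsf T}.$$

If $p_I(x)\in\{0,1\}$, then $x$ is an extremum of $p_I$, and so $\nabla p_I(x)=0$. A nonzero term thus has $\mu_{I'}(x)>0$ and $\mu_{I''}(x)>0$. For such a term, Lemma C.2 shows that $F_{I'}$ and $F_{I''}$ are convex combinations of centers $c(q)$ with $q\in Q_I$ and $\|q-x\|<3/8$. By Lemma C.1, any two of these centers are within distance $R2^{-\ell/2}$, and so are $F_{I'}$ and $F_{I''}$. Writing $z_\ell=d/2^\ell$, we obtain
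$$\operatorname{rank}A_\ell\le2^\ell,\qquad \|A_\ell\|_*\le\frac{R2^{-\ell/2}}{w_\ell}=\frac{52R}{\sqrt d}\max\{z_\ell^{3/4},z_\ell^{1/4}\}.$$

Let $j\ge0$ satisfy $2^j\le d$, and let $T_j=\sum_{\ell\ge j}A_\ell$. Since $z_j\ge1$, for every $\ell\ge j$ we have
$$\max\{z_\ell^{3/4},z_\ell^{1/4}\}\le z_j^{3/4}\,2^{-(\ell-j)/4}.$$
Summing over $\ell$ gives
$$\|T_j\|_*\le364\,R\,d^{1/4}2^{-3j/4},\qquad \operatorname{rank}(DF(x)-T_j)\le2^j-1.$$

Given $i\in\{1,\dots,d\}$, choose the largest $j\ge0$ with $2^{j+1}-1\le i$. Then $i/4<2^j\le d$, and
$$\sigma_i(DF(x))\le\sigma_{2^j}(T_j)\le364\,R\,d^{1/4}2^{-7j/4}\le4200\,R\,d^{1/4}\,i^{-7/4}.$$
Multiplying over $i$ and using $d!\ge(d/e)^d$, we conclude that
$$|\det DF(x)|\le\big(4200\,e^{7/4}R/d^{3/2}\big)^d\le\big(25000\,R/d^{3/2}\big)^d.\qquad\square$$

### C.4 Comparing volumes

Let $y\in\frac12K$. Since $R+1/2\le\frac32d^{3/2}$, inequality (5) shows that the continuous map $x\mapsto y+x-F(x)$ sends $K$ into itself. By Brouwer's theorem it has a fixed point $x$, which means that $F(x)=y$. Hence $F(K)\supseteq\frac12K$.

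The area formula [10] implies that $\operatorname{vol}F(K)\le\int_K|\det DF|$ for every Lipschitz map $F:K\to\mathbb R^d$. Together with Lemma C.3, this yields
$$2^{-d}\operatorname{vol}K\le\big(25000\,R/d^{3/2}\big)^d\operatorname{vol}K.$$
Therefore $R\ge d^{3/2}/50000$. □
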